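\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\Large Asymptotically Sharp Lower Bounds for the\\[4pt]
Weighted Rank Correlation of Several Rankings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The average Spearman correlation among $m$ rankings is at least $-1/(m-1)$. We study the corresponding minimum, over all $m$-dimensional copulas, for the weighted rank correlations of Sanatgar, Dolati and Amini. For every $m\ge3$ and every nonconstant continuous positive weight, the minimum is strictly smaller. If the weight is also monotone, the minimum is $-\delta-(1+\delta)/(m-1)+O(m^{-2})$ as $m\to\infty$, where $\delta>0$ is obtained from a differential equation. Our main result concerns power weights with exponent $p\to\infty$. It gives the distance of the minimum from $-1$ to first order, uniformly in $m\ge3$, through an explicit function of $(m-1)/\sqrt p$ with infinitely many regimes. In particular, arbitrarily many rankings can have all pairwise correlations equal to $-1+4/\sqrt p+O(1/p)$, and the constant $4$ cannot be reduced.
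\end{abstract}

\section{Introduction}

Suppose that $m$ referees rank the same $n$ proposals and that only the leading proposals will be funded. The agreement of the panel is usually summarized by the concordance coefficient of Kendall and Babington Smith \cite{KB}, or equivalently by the average of Spearman's rho over all pairs of referees. This average is at least $-1/(m-1)$, so a large panel cannot disagree much more than referees who rank at random. Since the first places matter most, one may prefer to average a \emph{weighted rank correlation} (WRC). To interpret the result, one has to know how small it can be.

Iman and Conover \cite{IC} emphasized the leading ranks by applying the same scores to all rankings, which preserves the bound $-1/(m-1)$. Blest \cite{Blest} weighted only one of the two rankings. Symmetric forms of his coefficient were given by Genest and Plante \cite{GP} and by Pinto da Costa and Soares \cite{PS}. Coolen-Maturi \cite{CM} proposed another weighted coefficient for several rankings and studied its null distribution. Sanatgar, Dolati and Amini \cite{SDA} placed Blest's coefficient in a general class of WRC measures. They showed that power weights with exponent $p>1$ can give more efficient tests of independence than Spearman's rho, and they proposed the extension to $m>2$ rankings for further research. Rockel \cite{R1,R2} recently found sharp inequalities for Blest's coefficient and its symmetric form, for two rankings. We know of no earlier work on the minimum for $m\ge3$ in this class.

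This paper shows how far the classical theory of $m$ rankings extends to these measures. Let $L_m(w)$ be the least average correlation over $m$-dimensional copulas for a continuous weight $w$ that is positive on $(0,1)$, and write $L_{m,p}$ for the power weights. We prove the following.
\begin{itemize}
\item For each $m\ge3$, the bound $-1/(m-1)$ holds only for Spearman's rho (Theorem~\ref{t:only}).
\item For a fixed monotone weight, $L_m(w)\ge-\delta_w-(1+\delta_w)/(m-1)$, and this is sharp up to $O(m^{-2})$ (Theorem~\ref{t:many}).
\item As $p\to\infty$, uniformly in $m\ge2$,
\[
L_{m,p}=-1-\frac2p+\frac{2+O(p^{-1/2})}{\sqrt p}\,\Psi\Big(\frac{m-1}{\sqrt p}\Big),
\]
where $\Psi$ is the explicit function \eqref{Psi} (Theorem~\ref{t:main}).
\end{itemize}

The limiting case $m=\infty$ turns out to be an instance of the information disclosure problem of Rayo and Segal \cite{RS}. Solutions of that problem by nested pairs, and their description by differential equations, are known from Nikandrova and Pancs \cite{NP} and Kolotilin, Corrao and Wolitzky \cite{KCW}. The duality we use for it is due to Rochet and Vila \cite{RV} and Kramkov and Xu \cite{KX}. Theorem~\ref{t:many} is a self-contained application of these ideas, with an error bound for finite $m$. They do not give Theorem~\ref{t:main}: when $m=O(\sqrt p)$, it matters that the number of referees who favour an item is an integer. In our construction for $(m-1)^2\le p/\log2$ this number is one, a tail arrangement familiar from Wang and Wang \cite{WW}. For larger $m$ it is either a constant $k$ or alternates periodically between $k$ and $k+1$ down the list.

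Section 2 defines the average WRC measures. Section 3 introduces their population versions and characterizes Spearman's rho. Section 4 treats many rankings, and Section 5 treats large exponents. Section 6 describes what remains open.

\section{The Average WRC Measures}

For two rankings $R$ and $S$ of $n$ items, the power-weighted measures of \cite{SDA} can be written as
\begin{equation}\label{sample}
\nu_{n,p}(R,S)=\frac{\sum_{i=1}^nA(R_i)(2S_i-n-1)}{\sum_{i=1}^nA(i)(2i-n-1)}.
\end{equation}
The scores $A(r)=(n+1-r)^p$ give $\nu^{(l)}_{n,p}$, which emphasizes small ranks. The scores $A(r)=(r-1)^p$ give $\nu^{(u)}_{n,p}$, which emphasizes large ranks. Spearman's rho corresponds to $p=1$, and $\nu^{(l)}_{n,2}$ is Blest's coefficient. For rankings $R^1,\dots,R^m$ we put
\[
\bar\nu_{n,p}=\frac1{m(m-1)}\sum_{i\ne j}\nu_{n,p}(R^i,R^j).
\]
Each pair is counted in both orders, so the symmetrized measures of \cite{SDA} have the same average.

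\begin{table}[ht]
\caption{Rankings of nine proposals by three referees.}\label{tab1}
\begin{center}
\begin{tabular}{|c|ccccccccc|}
\hline
$R^1$&1&2&3&4&5&6&7&8&9\\
$R^2$&9&6&3&8&5&1&7&2&4\\
$R^3$&6&7&9&3&4&8&1&5&2\\
\hline
Sum&16&15&15&15&14&15&15&15&15\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{example}
In Table~\ref{tab1} only the first and fifth rank sums differ from their mean. Summing \eqref{sample} over all nine ordered pairs of rankings gives
\[
3+6\bar\nu^{(l)}_{9,p}=\frac{(5^p+5^p+6^p)-(9^p+1+4^p)}{\sum_{r=1}^9(r-5)r^p}.
\]
The average Spearman correlation is thus $-\frac12+\frac1{180}$. The average Blest correlation is $-\frac12-\frac1{300}$, which is below the classical bound.
\end{example}

\section{Average Weighted Correlation Coefficients}

A \emph{weight} is a continuous function $w$ on $[0,1]$ that is positive on $(0,1)$. Put $f(u)=\int_0^uw$ and $c=\cov(f(U),U)>0$, where $U$ is uniform on $[0,1]$. If $(U,V)$ has the copula $C$ as its distribution function, the weighted correlation coefficient is
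\[
\nu_w(U,V)=\frac1c\int_0^1\!\!\int_0^1w(u)\{C(u,v)-uv\}\,du\,dv=\frac{\cov(f(U),V)}c,
\]
by Hoeffding's covariance identity. It is also the Gini correlation \cite{SY} of $f(U)$ and $V$. For $f(u)=u^p$ we have
\begin{equation}\label{power}
c=\frac p{2(p+1)(p+2)},\qquad \nu_w(U,V)=\frac{E(U^pV)}c-1-\frac2p.
\end{equation}
This is the coefficient $\nu^{(u)}_p$ of \cite{SDA}. We allow any real $p\ge1$.

For a vector $(U_1,\dots,U_m)$ with uniform margins, let $\bar\nu_w$ be the average of $\nu_w(U_i,U_j)$ over $i\ne j$. Then
\begin{equation}\label{sum}
\cov\Big(\frac1m\sum_iU_i,\ \frac1m\sum_if(U_i)\Big)=c\,\frac{1+(m-1)\bar\nu_w}m.
\end{equation}
Let $L_m(w)$ be the minimum of $\bar\nu_w$, which exists by compactness, and write $L_{m,p}$ when $f(u)=u^p$. Permuting the coordinates of a minimizer at random makes \emph{all} pairwise coefficients equal to $L_m(w)$. Replacing every $U_i$ by $1-U_i$ shows that $w(u)$ and $w(1-u)$ have the same minimum. Hence $L_{m,p}$ is the minimum for the lower, upper and symmetrized coefficients of \cite{SDA} alike.

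\begin{proposition}
For fixed $m$ and $p$, and either choice of scores, the minimum of $\bar\nu_{n,p}$ over all $m$ rankings tends to $L_{m,p}$ as $n\to\infty$.
\end{proposition}

\begin{proof}
After reversing all rankings if necessary, $A(r)$ is $r^p$ or $(r-1)^p$. Given $m$ rankings, choose an item $I$ uniformly and put $U_j=(R^j_I-\zeta)/n$, where $\zeta$ is an independent uniform variable. This vector has uniform margins. After division by $2n^{p+2}$, the numerator and denominator of $\nu_{n,p}(R^i,R^j)$ differ from $\cov(U_i^p,U_j)$ and $c$ by $O(1/n)$, uniformly over the rankings. Hence $\bar\nu_{n,p}\ge L_{m,p}-O(1/n)$. Conversely, for the ranks of a random sample from a minimizer, $\bar\nu_{n,p}\to L_{m,p}$ almost surely, by the Glivenko--Cantelli theorem and the law of large numbers.
\end{proof}

The next proof combines the spherical construction of copulas (see Devroye and Letac \cite{DL}) with the usual exchange argument of optimal transport (see Pass \cite{Pass}).

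\begin{theorem}\label{t:only}
For every weight $w$ and every $m\ge3$, we have $L_m(w)\le-1/(m-1)$. Equality holds if and only if $w$ is constant.
\end{theorem}

\begin{proof}
Call a copula \emph{balanced} if $\sum U_i=m/2$ almost surely. By \eqref{sum}, such a copula has $\bar\nu_w=-1/(m-1)$.

Let $x\in(0,1)^m$ satisfy $\sum x_i=m/2$, and suppose that each of the numbers $r_i=\{1-(2x_i-1)^2\}^{1/2}$ is less than the sum of the others. Then there are planar vectors $v_i$ of lengths $r_i$ with sum zero. The vectors $e_i=(v_i,2x_i-1)\in\mathbb R^3$ have unit length and sum zero. If $Z$ is uniform on the unit sphere, the variables $U_i=(1+\langle Z,e_i\rangle)/2$ are uniform by Archimedes' theorem. Their copula is balanced, and the value $Z=(0,0,1)$ shows that its support contains $x$.

Fix $u\in(0,1)$ and take $x^*=(u,\frac{3-2u}4,\frac{3-2u}4,\frac12,\dots,\frac12)$. Here $0<r_i\le1$ for all $i$ and $r_2=r_3>\sqrt3/2$. The condition above therefore holds on a ball $B$ around $x^*$ in the hyperplane $\sum x_i=m/2$. In particular, balanced copulas exist, which proves the inequality. For constant $w$, the left side of \eqref{sum} is nonnegative, so equality holds.

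Conversely, suppose that equality holds. Put $F(x)=\sum f(x_i)$ and $K(x)=(\sum x_i-m/2)F(x)$. By \eqref{sum}, every balanced copula minimizes the expectation of $K$. Take $x,y\in B$, and exchange their third coordinates to obtain $x',y'$. We claim that
\begin{equation}\label{swap}
K(x')+K(y')=(y_3-x_3)\{F(x)-F(y)+2f(y_3)-2f(x_3)\}\ge0.
\end{equation}
Indeed, an average of two balanced copulas has both $x$ and $y$ in its support, and $K(x)=K(y)=0$. If \eqref{swap} failed, we could take equal small masses near $x$ and $y$, pair them independently, and exchange their third coordinates. This would preserve the margins and lower the expectation of $K$.

If $x_3=y_3$, we approximate $y$ by points of $B$ with larger and with smaller third coordinate, and \eqref{swap} gives $F(x)=F(y)$. Differentiation in the direction $(1,-1,0,\dots,0)$ yields $w(x_1)=w(x_2)$ on $B$. We can vary $x_1$ with $x_2$ fixed by adjusting $x_3$, so $w$ is constant near $u$. Since $u$ was arbitrary, $w$ is constant.
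\end{proof}

\begin{remark}
The entries of the matrix of symmetrized coefficients add up to $m\{1+(m-1)\bar\nu_w\}$. For every nonconstant weight, this matrix can therefore fail to be positive semidefinite already for three variables.
\end{remark}

\section{The Lower Bound for Many Rankings}

In this section $w$ is monotone. By reflection we may assume that it is nondecreasing, so that $f$ is convex. In the extremal construction each item has a label $t\in[0,1]$. A fraction $\lambda(t)$ of the referees place it at $b(t)$ and the others at $a(t)$, where
\begin{equation}\label{abs}
b(t)=1-\int_t^1\lambda(r)\,dr,\qquad a(t)=b(t)-t.
\end{equation}
We write $s(t)=\{f(b(t))-f(a(t))\}/t$ for the slope of the corresponding chord.

\begin{lemma}\label{l:ode}
There is a continuously differentiable function $\lambda:(0,1]\to(0,1)$ such that
\begin{equation}\label{ode}
2ts\lambda'=(1-\lambda)^2\{s+w(a)\}-\lambda^2\{s+w(b)\}.
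\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of nondecreasing $1$-Lipschitz functions $b$ on $[0,1]$ with $b(1)=1$. It is convex, and compact in the uniform norm. For $b\in\mathcal K$, define $a=b-t\ge0$ and $s$ as above. Then \eqref{ode} reads
\begin{equation}\label{ric}
2t\lambda'=P_0(1-\lambda)^2-P_1\lambda^2,
\end{equation}
where $P_0,P_1\ge1$ are continuous functions of $(t,b)\in(0,1]\times\mathcal K$.

The right side is positive at $\lambda=0$ and negative at $\lambda=1$. The solution started from $1/2$ at $t=1/j$ therefore stays in $(0,1)$ up to $t=1$. Letting $j\to\infty$, the Arzel\`a--Ascoli theorem gives a solution on $(0,1]$ with values in $[0,1]$. The same signs show that it never equals $0$ or $1$. The difference $D$ of two such solutions $\lambda_1,\lambda_2$ satisfies
\[
(t^2D^2)'=tD^2\{2-P_0(2-\lambda_1-\lambda_2)-P_1(\lambda_1+\lambda_2)\}\le0.
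\]
Since $t^2D^2\to0$ as $t\to0$, we get $D=0$. Denote the unique solution by $\lambda_b$.

If $b_j\to b$, every subsequence of $\lambda_{b_j}$ has a locally uniformly convergent subsequence. Its limit solves \eqref{ric} for $b$, and so equals $\lambda_b$. By dominated convergence, the map that sends $b$ to $1-\int_t^1\lambda_b$ is continuous from $\mathcal K$ to itself. Schauder's theorem provides a fixed point.
\end{proof}

Fix such a function and define
\[
\delta_w=\frac1c\int_0^1\lambda(1-\lambda)\,t^2s\,dt-1.
\]
The next theorem shows, in particular, that $\delta_w$ does not depend on the choice of $\lambda$.

\begin{theorem}\label{t:many}
For every nondecreasing weight $w$ and every $m\ge2$,
\begin{equation}\label{many}
0\le L_m(w)+\delta_w+\frac{1+\delta_w}{m-1}\le\frac{f(1)}{8c\,m(m-1)}.
\end{equation}
The minimum of $\nu_w(U_1,U_2)$ over infinite exchangeable sequences with uniform margins is $-\delta_w$. If $w$ is not constant, then $\delta_w>0$.
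\end{theorem}

\begin{proof}
Let $\xi$ be uniform on $(0,1)$. Given $\xi=t$, let $U$ equal $b(t)$ with probability $\lambda(t)$, and $a(t)$ otherwise. We have $b'=\lambda$, $a'=\lambda-1$, $a(0)=b(0)$, $a(1)=0$ and $b(1)=1$. Hence $U$ is uniform. The conditional means of $U$ and $f(U)$ are
\[
\alpha=(1-\lambda)a+\lambda b,\qquad\beta=(1-\lambda)f(a)+\lambda f(b).
\]
They extend continuously to $t=0$, with $\beta(0)=f(\alpha(0))$. The conditional covariance is $\lambda(1-\lambda)t^2s$, so
\begin{equation}\label{ab}
\cov(\alpha(\xi),\beta(\xi))=-c\,\delta_w.
\end{equation}
We have $\alpha'=2\lambda-1+t\lambda'$ and $\beta'=ts\lambda'+\lambda^2w(b)-(1-\lambda)^2w(a)$. Substituting \eqref{ode} gives
\begin{equation}\label{orth}
2\beta'=-2s\alpha'=(1-\lambda)^2\{s-w(a)\}+\lambda^2\{w(b)-s\}\ge0.
\end{equation}
Thus $\alpha$ is nonincreasing and $\beta$ is nondecreasing. For nonconstant $w$, the inequality is strict near $t=1$, and \eqref{ab} gives $\delta_w>0$.

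\emph{Lower bound.} Put
\[
h(t,u)=\alpha(t)f(u)+\beta(t)u-\alpha(t)\beta(t),\qquad\phi(u)=\min_{0\le t\le1}h(t,u).
\]
By \eqref{orth},
\begin{equation}\label{ht}
\partial_th(t,u)=\alpha'\,\{f(u)-\beta-s(u-\alpha)\}.
\end{equation}
The line $u\mapsto\beta+s(u-\alpha)$ agrees with $f$ at $a$ and $b$. By convexity, \eqref{ht} is nonpositive when $u\notin[a(t),b(t)]$ and nonnegative otherwise. These intervals increase with $t$, so $\phi(u)=h(t,u)$ for $u\in\{a(t),b(t)\}$. Therefore
\begin{equation}\label{phi}
\int_0^1\phi(u)\,du=E\,h(\xi,U)=E\{\alpha(\xi)\beta(\xi)\}.
\end{equation}

Take $u_1,\dots,u_m\in[0,1]$, and put $X=\frac1m\sum u_i$ and $Y=\frac1m\sum f(u_i)$. There is a $t$ with $(X-\alpha(t))(Y-\beta(t))\ge0$. Otherwise, by continuity, the two factors have constant and opposite signs on $[0,1]$. If $X>\alpha(0)$ and $Y<\beta(0)$, then $Y<f(X)$, contrary to Jensen's inequality. If $X<\alpha(1)$ and $Y>\beta(1)$, then $(X,Y)$ lies above the chord of $f$ over $[0,1]$, which is also impossible. For this $t$,
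\[
XY\ge\alpha Y+\beta X-\alpha\beta=\frac1m\sum_ih(t,u_i)\ge\frac1m\sum_i\phi(u_i).
\]
Take expectations under any copula. By \eqref{ab} and \eqref{phi}, the covariance in \eqref{sum} is at least $-c\,\delta_w$. This is the first inequality in \eqref{many}.

\emph{Upper bound.} Given $\xi=t$, round $m\lambda(t)$ at random to an adjacent integer $J$ with mean $m\lambda(t)$. Give the value $b(t)$ to a uniformly chosen set of $J$ coordinates, and $a(t)$ to the others. The margins are uniform, and the covariance in \eqref{sum} equals
\[
-c\,\delta_w+\frac1{m^2}\int_0^1\var(J\mid\xi=t)\,t^2s\,dt\le-c\,\delta_w+\frac{f(1)}{8m^2},
\]
since $\var(J\mid\xi)\le1/4$ and $ts\le f(1)$. This is the second inequality.

Finally, copies of $U$ that are conditionally independent given $\xi$ form an exchangeable sequence with coefficient $-\delta_w$. Letting $m\to\infty$ in \eqref{many} excludes any smaller value.
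\end{proof}

Write $\delta_p$ for the constant belonging to $f(u)=u^p$. Let $\sigma_p=(p+2)/\sqrt{3(2p+1)}$, which is the asymptotic null standard deviation found in \cite{SDA}.

\begin{corollary}\label{c:power}
For $p\ge1$,
\[
\delta_p=\frac{2(p+1)}p\{1-\lambda(1)\}^2-1.
\]
Moreover, for every $q\in(0,1)$,
\begin{equation}\label{encl}
\frac{1-2q}p\Big\{p+2-\frac{2-2(1-q)^{p+1}}q\Big\}\le\delta_p\le\frac{\sigma_p-1}2.
\end{equation}
\end{corollary}

\begin{proof}
The derivative \eqref{ht} vanishes at $u=a$ and $u=b$, and $u\,\partial_uh=p\alpha f(u)+\beta u$. Hence
\[
\frac d{dt}\{b\,h(t,b)-a\,h(t,a)\}=(p+2)\alpha\beta.
\]
Integration gives $(p+2)E(\alpha\beta)=h(1,1)=1-\{1-\lambda(1)\}^2$. The formula follows from \eqref{ab}.

For the left inequality, use the constant function $q$ in place of $\lambda$ in \eqref{abs}. This still defines an exchangeable sequence with uniform margins. Its conditional means satisfy $\alpha=q+(1-2q)(1-t)$ and
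\[
\int_0^1(1-t)\beta\,dt=\frac{1-(1-q)^{p+1}}{q(p+1)(p+2)}.
\]
Its coefficient is therefore the negative of the left side of \eqref{encl}.

For the right inequality, let $r>0$. Then
\[
-4\cov(\alpha,\beta)\le\var(r\alpha-\beta/r)\le\var(rU-U^p/r).
\]
The minimum of the last expression over $r$ is $2c(\sigma_p-1)$.
\end{proof}

\begin{example}
For Blest's coefficient, $p=2$, the substitution $y=(a+b)^{3/2}$ turns \eqref{ode} into the Lane--Emden equation
\[
y''+\frac2ty'+\frac34y^{-1/3}=0,\qquad y(1)=1.
\]
Numerical evaluation of the power series solution gives $\lambda(1)\approx0.418$ and $\delta_2\approx0.0163$. Table~\ref{tab2} lists the rigorous bounds \eqref{encl}. It includes $p=3$ and $p=11$, the most efficient exponents reported in \cite{SDA} for the Cuadras--Aug\'e and Clayton families, respectively.
\end{example}

\begin{table}[ht]
\caption{Bounds for $\delta_p$, rounded outwards.}\label{tab2}
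\begin{center}
\begin{tabular}{|l|ccccc|}
\hline
$p$&2&3&4&5&11\\
$q$&0.44&0.40&0.37&0.35&0.27\\
\hline
Lower bound&0.0151&0.0432&0.0735&0.1030&0.2409\\
Upper bound&0.0164&0.0456&0.0774&0.1093&0.2826\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{The Lower Bound for Large Exponents}

For power weights, the error term in \eqref{many} has order $p/m^2$, so it is not small when $m=O(\sqrt p)$. In this section we obtain an estimate that is uniform in $m$.

\subsection{The Limiting Function}

Let $d_j=\log(1+1/j)$ for $j\ge1$, and $d_0=\infty$. The numbers $j/d_{j-1}$ increase from $0$ to $\infty$. Given $z>0$, define the integer $k\ge1$ and the numbers $d$ and $\theta\in[0,d]$ by
\[
\frac k{d_{k-1}}<z^2\le\frac{k+1}{d_k},\qquad d=d_k,\qquad\theta=\min\Big\{d,\ \frac{k(k+1)}{z^2}-kd\Big\}.
\]
We put
\begin{equation}\label{Psi}
\Psi(z)=\frac{k-1}z+z\Big(\frac{1+d-\theta}{k+1}+\frac{1-e^{-\theta}}k\Big).
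\end{equation}
Each $k$ has two regimes. If $z^2\le k/d$, then $\theta=d$ and $\Psi(z)=(k-1)/z+z/k$. If $z^2>k/d$, then $\theta<d$. Since $1/(j+1)<d_j<1/j$, we always have
\begin{equation}\label{kz}
k-1<z<k+1\le2k,\qquad z\Psi(z)\ge k-1+\frac{z^2}{k+1}.
\end{equation}
It also follows that $\Psi(z)\to2$ as $z\to\infty$.

Let $N$ be the function of period $d$ that equals $k$ on $[0,\theta)$ and $k+1$ on $[\theta,d)$. Define
\[
H(t)=\int_{\theta-d}^{\max(t,\,\theta-d)}\frac{dr}{N(r)}\quad(t\in\mathbb R),\qquad
Q(x)=H\Big(x-\log\frac{N(x)}k\Big)\quad(x\ge0).
\]
In our construction, $N(x)$ referees will place an item at $e^{-x/p}$, close to $1$. The others will place it close to $0$, at a position proportional to $Q(x)$. Since $d<1$,
\begin{equation}\label{QH}
Q(x)\le H(x)\le(x+1)/k,\qquad x\ge0.
\end{equation}
For the matching lower bound we use the functions
\[
G(y)=H\Big(\log\frac ky\Big),\qquad\Phi(y)=\int_0^yG,\qquad
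g_j(x)=(j-1)e^{-x}+\frac{z^2}j\,\Phi(je^{-x}).
\]
Here $G$ is nonnegative, nonincreasing, integrable and square integrable on $(0,\infty)$. In particular, $\Phi$ is concave.

\begin{lemma}\label{l:stripe}
For every $z>0$ the following hold.
\begin{enumerate}
\item[(i)] The map $Q$ carries the measure $dx/N(x)$ on $[0,\infty)$ to Lebesgue measure on $[0,\infty)$.
\item[(ii)] For all $x\ge0$ and all integers $j\ge1$, we have $g_j(x)\ge g_k(x)=g_{N(x)}(x)$.
\item[(iii)] We have
\[
\int_0^\infty e^{-x}\{N(x)-1+z^2Q(x)\}\,dx=z\Psi(z)=\int_0^\infty g_k-\frac{z^2}2\int_0^\infty G^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $x\mapsto x-\log(N(x)/k)$ fixes the points where $N=k$ and moves the others one period to the left. It is a bijection from $[0,\infty)$ onto $[\theta-d,\infty)$ that preserves both $N$ and Lebesgue measure. It therefore carries $dx/N(x)$ to $dH$, which proves (i).

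(ii) A change of variable gives
\begin{equation}\label{gj}
e^xg_j(x)=j-1+z^2\int_0^\infty e^{-r}H\Big(x+r-\log\frac jk\Big)dr.
\end{equation}
Consequently
\[
e^x\{g_{j+1}(x)-g_j(x)\}=\int_0^\infty e^{-r}\{1-z^2B_j(x+r)\}\,dr,
\]
where $B_j(t)$ is the increment of $H$ over the interval $[t-\log\frac{j+1}k,\ t-\log\frac jk]$. This interval has length $d_j$, and it lies in $[0,\infty)$ if $t\ge0$ and $j<k$. We claim that, for $t\ge0$,
\begin{equation}\label{B}
B_j(t)\ge z^{-2}\quad(j<k),\qquad B_j(t)\le z^{-2}\quad(j\ge k).
\end{equation}
If $\theta=d$, then $H(t)=t_+/k$, and \eqref{B} follows from $d_k/k\le z^{-2}<d_{k-1}/k$. If $\theta<d$, the integral of $1/N$ over one period is
\begin{equation}\label{period}
\frac\theta k+\frac{d-\theta}{k+1}=\frac1{z^2}.
\end{equation}
Then \eqref{B} follows because $d_j>d$ for $j<k$ and $d_j\le d$ for $j\ge k$. Thus $j=k$ minimizes $g_j(x)$.

If $N(x)=k+1$, then $\theta<d$ and $x\ge\theta$. By \eqref{period}, $B_k(t)=z^{-2}$ for every $t\ge\theta$, so $g_{k+1}(x)=g_k(x)$.

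(iii) The last observation also gives $Q(x)=H(x)-z^{-2}$ when $N(x)=k+1$. Hence, for all $x\ge0$,
\[
N(x)-1+z^2Q(x)=k-1+z^2H(x).
\]
The integral of $e^{-x}$ over $\{x\ge0:N(x)=k\}$ is $(1-e^{-\theta})/(1-e^{-d})=(k+1)(1-e^{-\theta})$. Integration by parts now gives
\[
\int_0^\infty e^{-x}H(x)\,dx=H(0)+\int_0^\infty\frac{e^{-x}}{N(x)}\,dx
=\frac{d-\theta}{k+1}+\frac1{k+1}+\frac{1-e^{-\theta}}k.
\]
This proves the first equality.

For the second, note that $N(x)e^{-x}>y$ if and only if $Q(x)<G(y)$. By (i) and Fubini's theorem,
\begin{align*}
\int_0^\infty e^{-x}Q(x)\,dx&=\int_0^\infty\!\!\int_{\{Q<G(y)\}}Q(x)\,\frac{dx}{N(x)}\,dy=\frac12\int_0^\infty G^2,\\
\int_0^\infty\Phi(N(x)e^{-x})\,\frac{dx}{N(x)}&=\int_0^\infty G(y)\int_{\{Q<G(y)\}}\frac{dx}{N(x)}\,dy=\int_0^\infty G^2.
\end{align*}
It remains to integrate the identity $g_k(x)=g_{N(x)}(x)$.
\end{proof}

\subsection{The Uniform Estimate}

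\begin{theorem}\label{t:main}
There is an absolute constant $C_0$ such that, for all $p\ge64$ and all $m\ge2$,
\[
L_{m,p}=-1-\frac2p+\frac{2+\varepsilon_{m,p}}{\sqrt p}\,\Psi\Big(\frac{m-1}{\sqrt p}\Big),
\qquad|\varepsilon_{m,p}|\le\frac{C_0}{\sqrt p}.
\]
\end{theorem}

\begin{proof}
Put
\[
z=\frac{m-1}{\sqrt p},\qquad\eta=\frac{m-1}p,\qquad T=\frac{\sqrt p}8,\qquad S(u)=\sum_{i\ne l}u_i^pu_l.
\]
Then $(m-1)\eta=p\eta^2=z^2$. Let $\Lambda$ be the minimum of $E\,S(U)/\{m(m-1)\}$ over all copulas. We shall prove that
\begin{equation}\label{goal}
\Big(1-\frac{100}{\sqrt p}\Big)\frac{\Psi(z)}{p^{3/2}}\le\Lambda\le\frac{\Psi(z)}{p^{3/2}}+e^{-T}.
\end{equation}
By \eqref{kz}, $\Psi(z)\ge z/(z+2)\ge1/(3\sqrt p)$. The relative size of the term $e^{-T}$ is therefore at most $3p^2e^{-T}=O(p^{-1/2})$, and the theorem follows from \eqref{goal} and \eqref{power}.

\emph{Upper bound.} We define a measure $\mu$ on $[0,1]^m$ as follows. Choose $x\in[0,T]$ with intensity $me^{-x/p}dx/\{pN(x)\}$. Give the value $e^{-x/p}$ to a uniformly chosen set of $N(x)$ coordinates, and the value $\eta Q(x)$ to the others. Such a set exists because $N(x)<z+2<m+1$. By \eqref{kz} and \eqref{QH},
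\[
\eta Q(x)\le\frac{2(T+1)}{\sqrt p}\le\frac12<e^{-T/p}.
\]

In each margin of $\mu$, the large values contribute exactly Lebesgue measure on $[e^{-T/p},1]$. The small values have intensity
\[
\frac{m-N(x)}{pN(x)}e^{-x/p}\,dx\le\frac{\eta\,dx}{N(x)}.
\]
By Lemma~\ref{l:stripe}(i), they contribute at most Lebesgue measure on $[0,\frac12]$. Thus Lebesgue measure on $[0,1]$ minus the common margin of $\mu$ is a nonnegative measure $\rho$ on $[0,e^{-T/p}]$, with some mass $r>0$. The measure $\mu+r^{1-m}\rho^{\otimes m}$ has uniform margins.

The terms of $S(u)$ with $u_i\le e^{-T/p}$ are each at most $e^{-T}$. The other terms occur only under $\mu$. For our copula, therefore,
\[
E\,S(U)\le m(m-1)e^{-T}+\frac mp\int_0^Te^{-x}\{N(x)-1+z^2Q(x)\}\,dx.
\]
Lemma~\ref{l:stripe}(iii) gives the upper bound in \eqref{goal}.

\emph{Lower bound.} We bound $S(u)$ from below by a sum of functions of the single coordinates. Put
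\[
\chi(v)=\int_0^\infty(\eta G(y)-v)_+\,dy\ge0.
\]
For $v,F\ge0$ we have
\begin{equation}\label{young}
vF\ge\eta\Phi(F)-\chi(v),\qquad p\int_0^1\chi\le\frac{z^2}2\int_0^\infty G^2.
\end{equation}
The first inequality holds because $\eta\Phi(F)-vF=\int_0^F(\eta G-v)$, and the second follows from Fubini's theorem.

Fix $u\in[0,1]^m$, and let $I=\{i:u_i\ge e^{-T/p}\}$. Suppose first that $j=|I|\ge1$. For $i\in I$ write $u_i=e^{-x_i/p}$, and put $F=\sum_{i\in I}e^{-x_i}$. Discarding the terms of $S$ with $i\notin I$ and applying \eqref{young}, we get
\begin{align*}
S(u)&\ge e^{-T/p}(j-1)F+\sum_{l\notin I}u_lF\\
&\ge e^{-T/p}\{(j-1)F+(m-j)\eta\Phi(F)\}-\sum_{l=1}^m\chi(u_l).
\end{align*}
By concavity, $\Phi(F)\ge j^{-1}\sum_{i\in I}\Phi(je^{-x_i})$. The expression in braces is thus at least $\sum_{i\in I}\tilde g_j(x_i)$, where
\[
\tilde g_j(x)=(j-1)e^{-x}+\Big(1-\frac{j-1}{m-1}\Big)\frac{z^2}j\,\Phi(je^{-x})\ge0.
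\]

We next remove the dependence on $j$. By \eqref{gj}, \eqref{QH} and \eqref{kz},
\begin{equation}\label{gk}
e^xg_k(x)\le k-1+\frac{z^2(x+2)}k\le\min\{(2x+5)z,\ 2(x+2)z\Psi(z)\}.
\end{equation}
Let $\epsilon(x)=(2x+5)/\sqrt p$. If $j-1\ge(m-1)\epsilon(x)=(2x+5)z$, then \eqref{gk} gives $\tilde g_j(x)\ge g_k(x)$. Otherwise $\tilde g_j(x)\ge(1-\epsilon(x))_+\,g_j(x)$. By Lemma~\ref{l:stripe}(ii), in both cases
\[
\tilde g_j(x)\ge(1-\epsilon(x))_+\,g_k(x).
\]
Define $\varphi(e^{-x/p})=e^{-T/p}(1-\epsilon(x))_+\,g_k(x)$ for $0\le x\le T$, and $\varphi=0$ on $[0,e^{-T/p})$. We have shown that
\begin{equation}\label{dual}
S(u)\ge\sum_{i=1}^m\{\varphi(u_i)-\chi(u_i)\}.
\end{equation}
This also holds when $I$ is empty, since the right side is then nonpositive.

Finally, for every $x\ge0$,
\[
\mathbf 1_{\{x\le T\}}\,e^{-(T+x)/p}(1-\epsilon(x))_+\ge1-\frac{8x+6}{\sqrt p}.
\]
Indeed, the exponential factor is at least $1-1/(4\sqrt p)$ for $x\le T$, and the right side is negative for $x>T$. We substitute $v=e^{-x/p}$ in $\int_0^1\varphi(v)\,dv$ and use \eqref{gk} to obtain
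\[
p\int_0^1\varphi\ge\int_0^\infty g_k-\frac{z\Psi(z)}{\sqrt p}\int_0^\infty2(x+2)(8x+6)e^{-x}\,dx.
\]
The last integral equals $100$. Take expectations in \eqref{dual}, and apply \eqref{young} and Lemma~\ref{l:stripe}(iii). This gives
\[
p(m-1)\Lambda\ge z\Psi(z)\Big(1-\frac{100}{\sqrt p}\Big),
\]
which is the lower bound in \eqref{goal}.
\end{proof}

\begin{corollary}
As $p\to\infty$,
\[
\delta_p=1-\frac4{\sqrt p}+O\Big(\frac1p\Big).
\]
Also, uniformly over $m\ge2$ with $(m-1)^2\le p/\log2$,
\[
L_{m,p}=-1+\frac{2(m-2)}p+O\Big(\frac m{p^{3/2}}\Big).
\]
\end{corollary}

\begin{proof}
For the first statement, let $m\to\infty$ in Theorem~\ref{t:main}, and use \eqref{many} and $\Psi(z)\to2$. For the second, use $\Psi(z)=z$ for $z^2\le1/\log2$.
\end{proof}

\begin{example}
The alternation between group sizes affects the leading term. With a constant group size $j$, the same construction gives $(j-1)/z+z/j$ in place of $\Psi(z)$. At $z=\sqrt2$ the best constant sizes are $j=1$ and $j=2$, and both give $\sqrt2\approx1.414$. Alternating between them gives the optimal value
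\[
\Psi(\sqrt2)=\sqrt2\,(1+\log2-2/e)\approx1.354.
\]
\end{example}

\section{Discussion}

The direct extension of Kendall's concordance coefficient to the class of \cite{SDA} is $\{1+(m-1)\bar\nu_w\}/m$. We have shown that it can be negative for every nonconstant weight and every $m\ge3$. For a fixed monotone weight, its minimum is $-\delta_w+O(m^{-2})$. The effect is small for Blest's coefficient, but it grows with the exponent. At $p=11$, any number of rankings can have all pairwise population coefficients below $-0.24$. As $p\to\infty$, they can all be close to $-1$, the value for two exactly reversed rankings.

Theorems~\ref{t:many} and~\ref{t:main} determine $L_{m,p}$ asymptotically when $m$ or $p$ tends to infinity. We have not determined its exact value for fixed $m\ge3$ and $p>1$. For three rankings and Blest's coefficient, our results give $-0.525<L_{3,2}<-0.5$. It would also be of interest to find an explicit counterpart of Theorem~\ref{t:many} for weights that emphasize both ends of the ranking, where $f$ is neither convex nor concave.

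\end{document}
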